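\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\Read}{\operatorname{Read}}
\newcommand{\SoftRead}{\operatorname{SoftRead}}

\title{One Envelope for Two Readouts:\\
A Simpler Proof of the SoftREU Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SoftREU, due to Zou and Donz, reads an evidence ledger through $p_\beta=\softmax(b-\beta n)$, where $n$ counts zero factors and $b$ collects the logarithms of positive ones. Its limit theorem says that $p_\beta$ approaches the posterior $p_\infty$ on the least-conflicted worlds at an explicit exponential $L_1$ rate. The earlier arguments known to us have two stages: evaluate the distance exactly as a tail mass, then estimate that mass. We remove the first stage. Deleting terms from the softmax denominator gives a vector that lies above both $p_\beta$ and $p_\infty$, and one triangle inequality through this \textbf{envelope} proves the whole theorem, with the original constant and no auxiliary lemma. The same argument gives an explicit rate for the smooth training encoding, where the tail-mass identity is false.
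\end{abstract}

\section{Introduction}\label{sec:intro}

Revisable Evidence Update (REU) excludes any world to which some active piece of evidence assigns likelihood zero. SoftREU~\cite{ZouDonz} instead charges a finite penalty $\beta$ for each zero. The result connecting the two is \cite[Theorem~3.2]{ZouDonz}, which we take as the main theorem of that paper: as $\beta$ grows, the soft readout converges exponentially to the exact one, or to a minimum-conflict posterior if every world has been excluded.

Let $U$ be the set of worlds with the fewest zeros. Both the original proof and the shortest alternative we know, through the tail-mass identity for truncated distributions~\cite{Tzachristas,Duarte}, proceed in two stages:
\begin{enumerate}
  \item \textbf{Exact evaluation.} Determine the sign of $p_\beta-p_\infty$ inside and outside $U$, and sum to obtain $\|p_\beta-p_\infty\|_1=2p_\beta(\Omega\setminus U)$.
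  \item \textbf{Tail estimation.} Bound $p_\beta(\Omega\setminus U)$ by deleting the terms outside $U$ from its denominator, and insert the gap in zero counts.
\end{enumerate}

This note shows that deleting those terms at the start, at every world, makes the first stage unnecessary:
\begin{itemize}
  \item \textbf{Envelope proof (Section~\ref{sec:proof}).} The deletion produces a vector $v$ from which $p_\beta$ is obtained by scaling down and $p_\infty$ by masking. Both operations remove the same total mass, so the distance between the two readouts is at most twice that mass (Theorem~\ref{thm:limit}).
  \item \textbf{Reuse under smooth encoding (Section~\ref{sec:smooth}).} The argument does not need the readouts to be proportional on $U$. It therefore also gives a rate for the training-time encoding, for which \cite{ZouDonz} states convergence without a rate (Proposition~\ref{prop:smooth}).
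\end{itemize}

Section~\ref{sec:verification} follows the proof on an exact example. Section~\ref{sec:discussion} credits its ingredients and compares it with the earlier arguments.

\section{Background: Exact and Tempered Readouts}\label{sec:background}

All definitions in this section come from~\cite{ZouDonz}. Let $\Omega$ be a nonempty finite set of worlds. Inequalities between vectors in $\R^\Omega$ are coordinatewise, and $\|x\|_1=\sum_z|x(z)|$.

\paragraph{Aggregates.}
An aggregate is a pair $K=(n,b)\in(\N\times\R)^\Omega$. A ledger of nonnegative factors $F_1,\dots,F_m$ on $\Omega$, one of which is the prior, has the aggregate
\begin{equation}\label{eq:aggregate}
  n_z=\#\{i:F_i(z)=0\},\qquad b_z=\sum_{i:F_i(z)>0}\log F_i(z).
\end{equation}

\paragraph{World distributions.}
Put $n_{\min}=\min_z n_z$, $U=\{z:n_z=n_{\min}\}$, and $Z=\sum_{u\in U}e^{b_u}>0$. For $\beta>0$, the tempered and minimum-conflict distributions are
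\begin{equation}\label{eq:readouts}
  p_\beta(z)=\frac{e^{b_z-\beta n_z}}{\sum_{u\in\Omega}e^{b_u-\beta n_u}},
  \qquad
  p_\infty(z)=\frac{e^{b_z}}{Z}\,\mathbf 1_U(z).
\end{equation}

\paragraph{Query reads.}
For a query $q:\Omega\to\mathcal Y_q$, the soft read $\SoftRead_{q,\beta}(K)$ is the law of $q$ under $p_\beta$. The exact read $\Read_q(K)$ is the law of $q$ under the distribution proportional to $e^{b_z}$ on $U_K=\{z:n_z=0\}$. When $U_K$ is empty, the exact read is the failure symbol $\bot$.

\section{The Envelope Argument: Scaling and Masking One Vector}\label{sec:envelope}

\subsection{Exponential Limit and Minimum-Conflict Fallback}\label{sec:proof}

The following statement has the hypotheses, conclusions, and constant of \cite[Theorem~3.2]{ZouDonz}.

\begin{theorem}[SoftREU limit theorem of Zou and Donz]\label{thm:limit}
For every aggregate $K$, we have $p_\beta\to p_\infty$ as $\beta\to\infty$. If $U\ne\Omega$ and $\Delta=\min_{z\notin U}(n_z-n_{\min})\ge1$, then for all $\beta>0$,
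\begin{equation}\label{eq:bound}
  \|p_\beta-p_\infty\|_1\le 2\,\frac{\sum_{z\notin U}e^{b_z}}{\sum_{u\in U}e^{b_u}}\,e^{-\beta\Delta}.
\end{equation}
In particular:
\begin{enumerate}
  \item \textbf{Consistent ledgers:} If $U_K\ne\varnothing$, then $n_{\min}=0$ and $U=U_K$, and every soft read $\SoftRead_{q,\beta}(K)$ tends to $\Read_q(K)$ exponentially fast.
  \item \textbf{Contradictory ledgers:} If $U_K=\varnothing$, the limit of $p_\beta$ is still the distribution proportional to $e^{b_z}$ on the minimum-conflict set $U$.
\end{enumerate}
\end{theorem}

\begin{proof}
Keep only the terms from $U$ in the denominator of $p_\beta$:
\begin{equation}\label{eq:envelope}
  v(z)=\frac{e^{b_z-\beta n_z}}{\sum_{u\in U}e^{b_u-\beta n_u}}
      =\frac{e^{b_z}}{Z}\,e^{-\beta(n_z-n_{\min})}
  \qquad(z\in\Omega).
\end{equation}
The first expression shows $p_\beta\le v$, and the second shows $p_\infty=v\mathbf 1_U\le v$. All probability vectors below $v$ are at the same $L_1$ distance from it, namely $\sum_z v(z)-1$. Hence
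\begin{equation}\label{eq:key}
  \boxed{\;\|p_\beta-p_\infty\|_1\le\|v-p_\beta\|_1+\|v-p_\infty\|_1
  =2\|v-p_\infty\|_1=2\sum_{z\notin U}v(z).\;}
\end{equation}
The last sum is empty if $U=\Omega$, and otherwise each term is at most $e^{b_z}e^{-\beta\Delta}/Z$. This proves~\eqref{eq:bound} and the convergence, including item~2. In item~1, $n_{\min}=0$ and $U=U_K$ by definition, so the two reads are the laws of $q$ under $p_\beta$ and $p_\infty$; summing over the fibers of $q$ cannot increase $L_1$ distance.
\end{proof}

\subsection{The Same Argument for Smoothly Encoded Ledgers}\label{sec:smooth}

The proof of the main theorem is now complete. To show that it uses less structure than the tail-mass proof, we apply it to a readout of which $p_\infty$ need not be a conditional distribution.

For training, \cite[Section~3.3]{ZouDonz} gives a factor value $f\in[0,1]$ the smooth score
\[
  s(f)=(1-e^{-f/\tau})\log(f+\epsilon)-\beta e^{-f/\tau},\qquad \tau,\epsilon>0.
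\]
The resulting readout $\tilde p$ is proportional to $w(z)=\prod_i e^{s(F_i(z))}$. We use the floor $\epsilon=e^{-\beta}$, one of the choices proposed in \cite[Remark~3.6]{ZouDonz}.

\begin{proposition}[Explicit rate under smooth encoding]\label{prop:smooth}
Let $F_1,\dots,F_m$ take values in $\{0\}\cup[f_0,1]$, where $0<f_0\le1$, and let $K$ be their aggregate~\eqref{eq:aggregate}. Put $\Gamma=Z^{-1}\sum_{z\notin U}e^{b_z}$. If $\beta>0$, $\epsilon=e^{-\beta}$, and $0<\tau\le f_0/(2\beta)$, then
\[
  \|\tilde p-p_\infty\|_1\le 2\Bigl[\bigl(1+e^{-\beta}/f_0\bigr)^m\bigl(1+\Gamma e^{-\beta}\bigr)-1\Bigr].
\]
For a fixed ledger, the right side is $O(e^{-\beta})$ as $\beta\to\infty$.
\end{proposition}

\begin{proof}
Since $\beta=-\log\epsilon$, we have $s(f)=\log(f+\epsilon)-e^{-f/\tau}\log(1+f/\epsilon)$, and $s(0)=-\beta$. For $f\in[f_0,1]$ we have $e^{-f/\tau}\le\epsilon^2<1$, and concavity of the logarithm gives $\epsilon^2\log(1+f/\epsilon)\le\log(1+\epsilon f)$. Therefore
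\begin{equation}\label{eq:sandwich}
  f\le\frac{f+\epsilon}{1+\epsilon f}\le e^{s(f)}\le f+\epsilon,
\end{equation}
where the first inequality uses $f\le1$. Set $\tilde v=e^{\beta n_{\min}}w/Z$. Multiplying over the factors gives $v\le\tilde v\le(1+\epsilon/f_0)^m v$, with $v$ as in~\eqref{eq:envelope}. Thus $p_\infty\le\tilde v$, so $\|\tilde v\|_1\ge1$ and $\tilde p=\tilde v/\|\tilde v\|_1\le\tilde v$. The triangle inequality through $\tilde v$, as in~\eqref{eq:key}, yields $\|\tilde p-p_\infty\|_1\le2(\|\tilde v\|_1-1)$. Finally, $\|v\|_1\le1+\Gamma e^{-\beta}$ by~\eqref{eq:envelope}.
\end{proof}

\section{Verification on Exact Examples}\label{sec:verification}

The calculations below are illustrations that can be checked by hand. The proofs do not depend on them.

\paragraph{A four-world ledger.}
Take the aggregate $n=(0,1,0,2)$, $e^b=(1,3,2,4)$ from \cite[Section~6.1]{ZouDonz}, and let $\beta=\log4$. Table~\ref{tab:example} shows that scaling and masking each remove mass $16/48$ from $v$. The true distance is $1/2$, the bound~\eqref{eq:key} is $2/3$, and the bound~\eqref{eq:bound} is $7/6$.

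\begin{table}[htbp]
\centering\small
\caption{The envelope and the two readouts at $\beta=\log4$, in units of $1/48$.}
\label{tab:example}
\begin{tabular}{@{}lrrrrr@{}}
\toprule
Zero count $n_z$ & 0 & 1 & 0 & 2 & Total\\
\midrule
Envelope $v$ & 16 & 12 & 32 & 4 & 64\\
Scaled: $p_\beta$ & 12 & 9 & 24 & 3 & 48\\
Masked: $p_\infty$ & 16 & 0 & 32 & 0 & 48\\
$|p_\beta-p_\infty|$ & 4 & 9 & 8 & 3 & 24\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Sharpness.}
For $n=(0,\Delta)$ and $b=(0,0)$, the distance is $2e^{-\beta\Delta}/(1+e^{-\beta\Delta})$. Its ratio to the right side of~\eqref{eq:bound} tends to $1$, so the envelope gives the optimal exponent and the optimal factor $2$.

\paragraph{Failure of the tail-mass identity under smoothing.}
In Proposition~\ref{prop:smooth}, let the only factor be the prior $(1/3,2/3)$. Then $U=\Omega$, so the tail mass is zero. By~\eqref{eq:sandwich}, smoothing multiplies the first weight by at least $(1+3\epsilon)/(1+\epsilon/3)$ and the second by at most $1+3\epsilon/2$. The former is strictly larger for $0<\epsilon<1$, so $\tilde p\ne p_\infty$.

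\section{Related Work, Scope, and Conclusion}\label{sec:discussion}

\paragraph{Zero-temperature limits and truncated softmax.}
Theorem~\ref{thm:limit} is due to Zou and Donz~\cite{ZouDonz}. Qualitatively, it is a finite instance of the classical concentration of Gibbs measures on energy minimizers; see Hwang~\cite{Hwang}. The closest quantitative arguments come from sparse attention. Tzachristas et al.~\cite[Lemma~4.1 and Section~4.4]{Tzachristas} prove the tail-mass identity for top-$k$ truncation and then estimate the tail through score gaps, and Duarte, Couceiro, and Treviso~\cite[Appendix~C.1]{Duarte} carry out the tail-mass computation for a general retained set. Since $p_\infty=p_\beta(\cdot\mid U)$, these arguments transfer to SoftREU and give the shortest earlier route that we know. Table~\ref{tab:comparison} lists what each route needs when written out in full.

\begin{table}[htbp]
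\centering\small
\caption{Steps in three self-contained proofs of the bound~\eqref{eq:bound}.}
\label{tab:comparison}
\begin{tabular}{@{}lccc@{}}
\toprule
Step & Original~\cite{ZouDonz} & Tail mass~\cite{Tzachristas,Duarte} & Envelope\\
\midrule
Express $p_\beta$ in terms of $p_\infty$ on $U$ & Yes & Yes & No\\
Find the sign of $p_\beta-p_\infty$ on and off $U$ & Yes & Yes & No\\
Evaluate $\|p_\beta-p_\infty\|_1$ exactly & Yes & Yes & No\\
Apply the triangle inequality through $v$ & No & No & Yes\\
Delete denominator terms and insert the gap & Yes & Yes & Yes\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Envelopes and one-sided comparison.}
The ingredients of our proof are classical. Deleting denominator terms is the usual way to bound a softmax tail, as in Rastegar~\cite[Lemma~4.1]{Rastegar}. Using equality of total masses to turn a one-sided bound into an $L_1$ bound is the idea behind Scheff\'e's lemma~\cite{Scheffe}, and the word ``envelope'' is borrowed from rejection sampling. A triangle inequality through an unnormalized vector is also the standard way to bound the effect of normalization, as in the inequality of Massera and Sch\"affer~\cite{MasseraSchaffer}; see \cite[Appendix~A]{Dober} for a use with finite measures. Our proof invokes none of these results. What we add is the observation that the vector~\eqref{eq:envelope}, which the earlier proofs use only outside $U$, dominates both readouts on all of $\Omega$ and so suffices by itself.

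\paragraph{Scope and conclusion.}
The earlier proofs are already elementary, so the saving is small in absolute terms: one of their two stages is replaced by a triangle inequality. That stage also supplies the exact value of the distance, which the theorem does not assert and our proof does not compute. The segment-tree and straight-through theorems of \cite[Theorems~4.2 and~5.3]{ZouDonz} are independent of the limit theorem and are not treated here. The limit theorem itself, including ties, contradictory ledgers, and the stated constant, follows from the two displays~\eqref{eq:envelope} and~\eqref{eq:key}.

\end{document}
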